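# A Short Proof That the Constructive Error Controlling Algorithm Is Globally Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observable operator models (OOMs) are learnt from counting statistics with the help of two auxiliary matrices. Zhao, Jaeger and Thon bounded the modeling error in terms of these matrices and found a global minimizer of the bound in closed form. This result is the basis of their *constructive error controlling* (CEC) algorithm, and they derive it through a chain of auxiliary optimization problems. This article gives a direct proof. After one vector is projected out of the counting matrix, the minimizer can be written down at once, and its optimality follows from a dimension count and the Cauchy–Schwarz inequality. No assumption is added. The proof also shows that the exact CEC solution for a model of dimension $m$ needs only $m-1$ leading singular triples of one matrix.

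**Keywords:** Observable operator model, error bound, global optimality

## 1 Introduction

Observable operator models (Jaeger, 2000) express the probabilities of a stochastic process as products of matrices. These matrices are estimated from substring counts, which are first reduced to the model dimension by a *characterizer* $C$ and an *indicator* $Q$. On a finite sample, the quality of the estimate depends on how $C$ and $Q$ are chosen.

The error controlling (EC) algorithm (Zhao et al., 2009a) chooses them by iteratively decreasing a bound on the modeling error. Its successor CEC (Zhao et al., 2009b) uses a tighter bound, and the main theorem of that paper is that an explicit pair $(C,Q)$ minimizes this bound globally. Thon and Jaeger (2015) later related error control to spectral learning. As I recall their result, it concerns a product of two Frobenius norms, with no constraint on the column sums of $C$. CEC has this constraint and uses the spectral norm of $Q$. The only proof of the CEC theorem that I know is the original one.

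That proof optimizes one group of variables at a time. It diagonalizes the counting matrix, removes the null blocks, and eliminates $Q$ by a pseudo-inverse. It then parametrizes the remaining unknown by a second singular value decomposition (SVD), optimizes the singular values, solves a constrained trace minimization for the right singular vectors, and reconstructs the left ones.

The proof given here needs none of these reductions. It evaluates $(QC)^{\mathsf T}$ on $m$ suitable orthonormal vectors and bounds the length of each image from below. Its only tools are the SVD of one fixed matrix and elementary norm inequalities.

Section 2 fixes notation and states the optimization problem. Section 3 contains the theorem and its complete proof. Section 4 checks that the solution agrees with the published algorithm, and Section 5 concludes.

## 2 The Error Controlling Problem

Write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\mathbf 1_n$ for the column of $n$ ones. Applying the definition of $\|\cdot\|_2$ column by column, or row by row, gives

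$$\|XY\|\le\|X\|_2\|Y\|,\qquad \|XY\|\le\|X\|\,\|Y\|_2. \tag{1}$$

Consider a process over an alphabet of $\ell$ symbols, with string probabilities $P$. Let $\bar b_1,\dots,\bar b_K$ be the $K=\ell^k$ strings of length $k$, and for each symbol $a$ put

$$[V^*]_{ij}=P(\bar b_j\bar b_i),\qquad [W_a^*]_{ij}=P(\bar b_j\,a\,\bar b_i).$$

The *counting matrices* $V$ and $W_a$ are empirical estimates of these. Take $C\in\mathbb R^{m\times K}$ and $Q\in\mathbb R^{K\times m}$ such that $\mathbf 1_m^{\mathsf T}C=\mathbf 1_K^{\mathsf T}$ and both $CV^*Q$ and $CVQ$ are invertible. The true and the estimated operators are

$$\tau_a=(CW_a^*Q)(CV^*Q)^{-1},\qquad \hat\tau_a=(CW_aQ)(CVQ)^{-1}.$$

Dropping the index $a$ denotes the vertical stack of the $\ell$ matrices in question. The following bound motivates the problem.

**Proposition 1** (Zhao et al., 2009b). *In this setting,*

$$\frac{\|\tau-\hat\tau\|}{\|\tau\|}\le\|C\|\,\|Q(CVQ)^{-1}\|_2\,\bigl(\|V-V^*\|_2+\ell\,\|W-W^*\|_2\bigr).$$

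Appendix A.1 includes the proof for completeness. Section 3 does not depend on it.

CEC minimizes the factor $\|C\|\,\|Q(CVQ)^{-1}\|_2$. Replacing $Q$ by $Q(CVQ)^{-1}$ changes neither this factor nor $\hat\tau$, so one may require $CVQ=I_m$. In practice the zero rows and columns of $V$ are also deleted, which leaves an $N\times M$ matrix with $N\le K$. The problem to be solved is then

$$\min_{C\in\mathbb R^{m\times N},\;Q\in\mathbb R^{M\times m}}\Bigl\{\kappa^2=\Bigl(\|C\|^2+\frac{K-N}{m}\Bigr)\|Q\|_2^2\;:\;\mathbf 1_m^{\mathsf T}C=\mathbf 1_N^{\mathsf T},\;\;CVQ=I_m\Bigr\}. \tag{2}$$

This is problem (14)–(15) of Zhao et al. (2009b). The uncompressed problem is the case $N=M=K$.

From now on, $V$ is any real $N\times M$ matrix with

$$\operatorname{rank}V\ge m,\qquad v:=V^{\mathsf T}\mathbf 1_N\ne0.$$

Both conditions are necessary for (2) to be feasible, since the constraints give $CVQ=I_m$ and $v^{\mathsf T}Q=\mathbf 1_m^{\mathsf T}$.

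## 3 The Global Minimizer

Put $w=Vv$. This vector is nonzero because $\mathbf 1_N^{\mathsf T}w=\|v\|^2$. Project it out of the columns of $V$:

$$A=\Bigl(I_N-\frac{ww^{\mathsf T}}{\|w\|^2}\Bigr)V. \tag{3}$$

By construction,

$$Av=0,\qquad w^{\mathsf T}A=0,\qquad y^{\mathsf T}V=y^{\mathsf T}A\quad\text{for all }y\perp w. \tag{4}$$

Let $A=\sum_i\sigma_iu_ir_i^{\mathsf T}$ be any compact SVD, with $\sigma_1\ge\sigma_2\ge\dots>0$. It has at least $m-1$ terms, since $V-A$ has rank one. Define

$$Y=\Bigl[\frac{u_1}{\sigma_1},\dots,\frac{u_{m-1}}{\sigma_{m-1}},\frac{\mathbf 1_N}{\|v\|}\Bigr],\qquad Z=\Bigl[r_1,\dots,r_{m-1},\frac{v}{\|v\|}\Bigr]. \tag{5}$$

Finally, let $s=\|v\|/\sqrt m$, and let $L$ be any orthogonal $m\times m$ matrix with last column $\mathbf 1_m/\sqrt m$.

**Proposition 2** (the CEC theorem). *The pair*

$$C_\circ=s\,LY^{\mathsf T},\qquad Q_\circ=s^{-1}ZL^{\mathsf T} \tag{6}$$

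*is a global minimizer of (2), and the minimum is*

$$\kappa^2_{\min}=\frac{K}{\|v\|^2}+\sum_{i<m}\frac1{\sigma_i^2}. \tag{7}$$

**Proof:** *The value is attained.* By (4), $r_i\perp v$ and $u_i\perp w$, so $Z^{\mathsf T}Z=I_m$ and $u_i^{\mathsf T}V=u_i^{\mathsf T}A=\sigma_ir_i^{\mathsf T}$. Hence $Y^{\mathsf T}V=Z^{\mathsf T}$ and $C_\circ VQ_\circ=I_m$. From $\mathbf 1_m^{\mathsf T}L=(0,\dots,0,\sqrt m)$ we get $\mathbf 1_m^{\mathsf T}C_\circ=\mathbf 1_N^{\mathsf T}$. Substituting $\|C_\circ\|=s\|Y\|$ and $\|Q_\circ\|_2=1/s$ into $\kappa^2$ gives (7).

*No pair does better.* Let $(C,Q)$ be feasible and put $G=(QC)^{\mathsf T}$. The range $S$ of $(CV)^{\mathsf T}$ has dimension $m$ and contains $v=(CV)^{\mathsf T}\mathbf 1_m$. If $z=(CV)^{\mathsf T}x$, then $Q^{\mathsf T}z=x$. Therefore

$$Q^{\mathsf T}v=\mathbf 1_m,\qquad Gv=\mathbf 1_N,\qquad V^{\mathsf T}Gz=z\quad\text{for all }z\in S. \tag{8}$$

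Set $z_m=v/\|v\|$. For $i=m-1,\dots,1$ in turn, choose a unit vector $z_i\in S$ orthogonal to the $m-1$ vectors

$$r_1,\dots,r_{i-1},\;z_{i+1},\dots,z_m.$$

This is possible because $\dim S=m$. The $z_i$ are orthonormal, and $\|Az_i\|\le\sigma_i$ for $i<m$.

For $i<m$, (8) gives $(Gz_i)^{\mathsf T}w=z_i^{\mathsf T}v=0$. So by (8), (4) and Cauchy–Schwarz,

$$1=(Gz_i)^{\mathsf T}Vz_i=(Gz_i)^{\mathsf T}Az_i\le\sigma_i\|Gz_i\|.$$

Together with (1) and $Gz_m=\mathbf 1_N/\|v\|$, this yields

$$\|C\|^2\|Q\|_2^2\;\ge\;\|G\|^2\;\ge\;\sum_{i=1}^m\|Gz_i\|^2\;\ge\;\frac{N}{\|v\|^2}+\sum_{i<m}\frac1{\sigma_i^2}.$$

Also, $Q^{\mathsf T}v=\mathbf 1_m$ implies $\frac{K-N}{m}\|Q\|_2^2\ge\frac{K-N}{\|v\|^2}$. Adding the last two inequalities shows that $\kappa^2$ is at least (7). □

The argument covers rank-deficient $V$, repeated singular values, and $m=1$ (with empty sums).

A remark on the origin of the ideas. The scale $s$, the matrix $L$, and the observation that the column-sum constraint forces a fixed direction into the row space of $CV$ come from Zhao et al. (2009b). Formula (3) is an instance of Wedderburn's rank-one reduction (see Chu et al., 1995). Projecting out prescribed columns before truncating an SVD is the device used by Golub et al. (1987) for constrained low-rank approximation. The choice of the $z_i$ is the usual dimension count behind the minimax principles for eigenvalues (see Bhatia, 1997, Chapter III). No result of these works is invoked above. What is added here is the choice $w=VV^{\mathsf T}\mathbf 1_N$ and the direct estimate of $QC$ that it permits.

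## 4 Comparison with the Original Construction

**The published formulas.** Let $\rho=\operatorname{rank}V$. Step 2 of Algorithm 1 in Zhao et al. (2009b) proceeds as follows.

1. Take a compact SVD $V=L_1DR_1^{\mathsf T}$. Put $l=L_1^{\mathsf T}\mathbf 1_N$, $p=Dl/\|Dl\|$ and $s=\|Dl\|/\sqrt m$.
2. Let the columns of $H\in\mathbb R^{\rho\times(\rho-1)}$ be an orthonormal basis of $p^\perp$. Let $x_1,\dots,x_{\rho-1}$ be orthonormal eigenvectors of $H^{\mathsf T}D^{-2}H$, with eigenvalues $0<\lambda_1\le\dots\le\lambda_{\rho-1}$.
3. With $R=[Hx_1,\dots,Hx_{m-1},p]$ and $L$ as in Section 3, return

$$C=sLR^{\mathsf T}D^{-1}L_1^{\mathsf T}+\tfrac1m\mathbf 1_m(\mathbf 1_N-L_1l)^{\mathsf T},\qquad Q=s^{-1}R_1RL^{\mathsf T}. \tag{9}$$

These steps turn out to compute an SVD of $A$ indirectly.

**Proposition 3.** *Whatever choices are made in steps 1–3, the pair (9) equals (6) for some SVD of $A$, and $\lambda_i=\sigma_i^{-2}$. In particular, (9) is a global minimizer of (2).*

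The verification is a substitution, given in Appendix A.2.

**Compression.** Restore the deleted zero rows and columns of $V$, so that it is $K\times K$ again. Then $v$, $w$, $A$, $u_i$ and $r_i$ are merely padded with zeros, and (7) is unchanged. In (6), $Q_\circ$ gains zero rows and $C_\circ$ gains columns equal to $\mathbf 1_m/m$. By Proposition 2, the compressed solution extended in this way therefore minimizes the original factor $\|C\|\,\|Q(CVQ)^{-1}\|_2$. No separate reduction lemma is needed.

**The resulting algorithm.** Proposition 2 gives the following form of CEC.

> **Algorithm 1: CEC by one projection**
>
> **Input:** the counting matrices $V$ and $W_a$; the model dimension $m$.
>
> **Procedure:**
> 1. Compute $v=V^{\mathsf T}\mathbf 1_N$, $w=Vv$ and $A=V-w(w^{\mathsf T}V)/\|w\|^2$.
> 2. Compute the $m-1$ leading singular triples of $A$.
> 3. Form $C_\circ$ and $Q_\circ$ by (5) and (6).
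>
> **Output:** the operators $\hat\tau_a=C_\circ W_aQ_\circ$.

Zhao et al. (2009b) offer two versions of their algorithm. The exact version, CEC-A, uses the whole compact SVD of $V$ and then solves an eigenproblem. The cheaper version, CEC-B, uses $m$ singular triples and solves (2) for the rank-$m$ truncation of $V$. Step 1 above costs $\mathcal O(NM)$ operations, so the exact CEC-A solution is available from the same kind of partial SVD that CEC-B uses.

## 5 Conclusions and Discussion

The global optimality of CEC has been proved for every feasible instance of (2). In summary:

- The successive optimization problems of the original derivation are replaced by one choice of basis and the Cauchy–Schwarz inequality.
- The minimizer and the minimum are read off from the leading singular triples of the single matrix (3).
- The same statement covers the compressed and the uncompressed problem.

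Two questions are not addressed here:

- No experiments were run, so the practical speed and numerical stability of Algorithm 1 remain to be measured.
- As in the original theorem, the quantity minimized is an upper bound. How close its minimizer comes to minimizing the actual modeling error is a separate matter.

## A Proofs

### A.1 Proof of Proposition 1

This is essentially the argument of Zhao et al. (2009a,b). From $\tau_aCV^*Q=CW_a^*Q$ and $\hat\tau_aCVQ=CW_aQ$ we obtain

$$\tau-\hat\tau=\bigl[\tau C(V-V^*)-(I_\ell\otimes C)(W-W^*)\bigr]\,Q(CVQ)^{-1}.$$

By (1),

$$\|\tau-\hat\tau\|\le\|C\|\,\|Q(CVQ)^{-1}\|_2\,\bigl(\|\tau\|\,\|V-V^*\|_2+\sqrt\ell\,\|W-W^*\|_2\bigr).$$

It remains to show that $\|\tau\|^2\ge1/\ell$. The $j$-th columns of $V^*$ and of $\sum_aW_a^*$ both sum to $P(\bar b_j)$. With $\mathbf 1_m^{\mathsf T}C=\mathbf 1_K^{\mathsf T}$, this gives $\mathbf 1_m^{\mathsf T}\sum_a\tau_a=\mathbf 1_m^{\mathsf T}$. Each of the $m$ columns of $\tau$ thus has $m\ell$ entries with sum one, and hence squared norm at least $1/(m\ell)$. □

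### A.2 Proof of Proposition 3

Since $v=R_1Dl$, the two definitions of $s$ agree, and $R_1p=v/\|v\|$. For $i<\rho$ put

$$r_i=R_1Hx_i,\qquad y_i=L_1D^{-1}Hx_i.$$

The $r_i$ are orthonormal and orthogonal to $v$. Moreover,

$$V^{\mathsf T}y_i=r_i,\qquad y_i^{\mathsf T}y_j=\lambda_i\delta_{ij},\qquad y_i^{\mathsf T}w=r_i^{\mathsf T}v=0.$$

So the $\rho-1$ vectors $u_i=\lambda_i^{-1/2}y_i$, together with $w/\|w\|$, form an orthonormal basis of the range of $V$. Consequently

$$A=\sum_{i<\rho}u_iu_i^{\mathsf T}V=\sum_{i<\rho}\lambda_i^{-1/2}u_ir_i^{\mathsf T}.$$

This is an SVD with $\sigma_i=\lambda_i^{-1/2}$ and $u_i/\sigma_i=y_i$.

For this SVD we have $R_1R=Z$, so $Q=Q_\circ$. The matrix $Y-L_1D^{-1}R$ vanishes outside its last column, which is $(\mathbf 1_N-L_1l)/\|v\|$. Hence

$$sL\,(Y-L_1D^{-1}R)^{\mathsf T}=\tfrac1m\mathbf 1_m(\mathbf 1_N-L_1l)^{\mathsf T},$$

which says that $C=C_\circ$. □

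The minimum stated in equation (21) of Zhao et al. (2009b) is, in the present notation,

$$\frac{K-\|l\|^2}{\|Dl\|^2}+p^{\mathsf T}D^{-2}p+\sum_{i<m}\lambda_i.$$

It equals (7), because $p^{\mathsf T}D^{-2}p=\|l\|^2/\|Dl\|^2$ and $\|Dl\|=\|v\|$.
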